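# Sampling Gradient-Sparse Signals in the Best Transform Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that is sparse under a well-conditioned frame can be sampled in the transform domain of that frame and recovered by a synthesis algorithm followed by a linear map. The finite difference operator is not a frame, and the scheme that Giryes proposed for it ends with an analysis program. Passing to the Haar basis avoids that program, but turns $k$ non-zero differences of a signal with $d$ entries into as many as order $k\log(d/k)$ non-zero coefficients.

We determine how much better another transform can do on dyadic grids of fixed dimension $L\ge2$. Let $\mu=\min\{k,d/k\}$. For signals with at most $k$ non-zero differences, the least sparsity in a frame with condition number at most $\kappa$, where $\kappa\ge2$, has order $k(1+\kappa^{-2}\log\log\mu)$. In contrast, no tight frame improves on the order of the Haar bound. Our lower bound extends to schemes that make one call to an RIP-based synthesis program and are otherwise linear. At a sufficiently large constant noise amplification, their optimal number of measurements has order $k\log(d/k)\log\log\mu$. We also find the optimal sparsity for frames of condition number at most 2 that preserve the $\ell_1$ tail of an approximately sparse gradient up to a prescribed, sufficiently large factor.

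## 1. Introduction

Compressed sensing seeks to recover a signal $x\in\mathbb R^d$ from measurements
$$y=Mx+e,\tag{1}$$
where $M$ has $m\ll d$ rows and $e$ is noise. The theory is most complete in the synthesis model, where the unknown is a sparse coefficient vector. Its main tool is the following property.

**Definition 1.1 (RIP).** The restricted isometry constant $\delta_s$ of $A\in\mathbb R^{m\times n}$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $s$-sparse $v$.

Write $\sigma_s(v)$ for the $\ell_1$ distance from $v$ to the $s$-sparse vectors. If $\delta_{as}$ is small for a suitable constant $a$, many programs $\mathcal A$ satisfy
$$\|v-\mathcal A(Av+e)\|_2\le C\big(\|e\|_2+\sigma_s(v)/\sqrt s\big).\tag{2}$$
A Gaussian matrix with $O(s\log(n/s))$ rows meets this requirement [2, 3].

In the analysis model [4], it is $\Omega x$ that is sparse, for a given operator $\Omega$. Giryes [1] proposed to sample with $M=A\Omega$, so that any synthesis program can estimate $\Omega x$. When $\Omega$ is a frame, its pseudo-inverse then recovers $x$ stably.

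This last step fails for the finite difference operator. For that operator, [1] takes further measurements $Bx$ and solves an analysis $\ell_1$ problem, building on Needell and Ward [5, 6]. For images, the guarantee from $O(k\log(d/k))$ measurements is
$$\|\hat x-x\|_2\le C\log(d/k)\big(\|e\|_2+\sigma_k(\Omega x)/\sqrt k\big).\tag{3}$$
The epilogue of [1] asks whether analysis algorithms are still needed.

The transform used for sampling, however, need not be the operator that defines the model. If $\Omega x$ is $k$-sparse, then $x$ has $O(k\log(d/k))$ non-zero Haar coefficients, and the frame scheme applies to those. The question is how small this loss in sparsity can be made.

Several works bear on it. Haar-type bases with logarithmic losses exist on general graphs [7]. Kelner, Koehler, Meka and Rohatgi [8] construct sparsity-preserving preconditioners for regression models of low treewidth, and specially designed instances that no preconditioner can help. Cheon and Shader [9] show that an orthogonal matrix with a full row needs order $d\log d$ non-zero entries, as many as the Haar matrix. On the analysis side, the graph-cut algorithm of Xu and Fan [10] recovers exactly gradient-sparse signals with error $O(\|e\|_2)$, up to discretization, from $O(k\log(d/k))$ Gaussian measurements. We know of no earlier matching bounds for redundant transforms in the finite difference model.

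### 1.1. Our Contribution

Throughout, signals live on the grid $\{0,\dots,N-1\}^L$, where $L\ge2$ is fixed, $N$ is a power of two and $d=N^L$. The operator $\Omega$ takes the differences along all edges of the grid. We assume $4L\le k\le d$ and set
$$\Sigma_k=\{x:\|\Omega x\|_0\le k\},\qquad \mu=\min\{k,d/k\}.$$
The symbol $\log u$ means $\max\{1,\log_2u\}$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $L$.

The table gives the order of the least $s$ for which a frame $\Phi$ maps $\Sigma_k$ to $s$-sparse vectors. A *tail factor* $D$ is the stronger requirement that $\sigma_s(\Phi x)\le D\sigma_k(\Omega x)$ for all $x$. Here $C$ is a sufficiently large constant.

| Requirement on the frame | Optimal order of $s$ |
|---|---|
| Tight | $k\log(d/k)$ |
| Condition number at most $\kappa$, with $\kappa\ge2$ | $k(1+\kappa^{-2}\log\log\mu)$ |
| Condition number at most 2, tail factor $C$, $L\ge3$ | $k\log\log(d/k)$ |
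| Condition number at most 2, tail factor $C\log^2(d/k)$, $L=2$ | $k\log(d/k)/\log\log(d/k)$ |

The second row is our main result. It replaces the Haar loss by at most $\log\log k$, whatever the size of the signal. For exactly sparse gradients it also replaces the factor $\log(d/k)$ in (3) by $\sqrt{\log\log\mu}$, with the same order of measurements and no analysis program. The matching lower bound holds far beyond frames, and quantifies the cost of the black-box approach.

Section 2 contains the constructions and lower bounds. Section 3 converts them into a count of measurements, and Section 4 concludes.

## 2. Choosing the Transform Domain

We first isolate what the frame scheme of [1] needs from a transform.

**Definition 2.1 (Reduction).** A pair $\Phi\in\mathbb R^{n\times d}$, $\Psi\in\mathbb R^{d\times n}$, with $n$ arbitrary, is an *$(s,\kappa)$-reduction* if

- **(R1)** $\|\Phi x\|_0\le s$ and $\|\Phi x\|_2\le\|x\|_2$ for all $x\in\Sigma_k$;
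- **(R2)** $\|\Psi v\|_2\le\kappa\|v\|_2$ for all $s$-sparse $v$;
- **(R3)** $\Psi\Phi=I$.

We call $\Phi$ a *$\kappa$-frame* if $\|x\|_2/\kappa\le\|\Phi x\|_2\le\|x\|_2$ for all $x$.

A $\kappa$-frame that maps $\Sigma_k$ to $s$-sparse vectors gives a reduction with $\Psi=\Phi^\dagger$. We then use the first algorithm of [1] with $\Phi$ in place of $\Omega$.

> **Algorithm 1: Recovery through a frame**
>
> **Require:** $\Phi$, $A$, $s$, a synthesis program $\mathcal A$, and $y=A\Phi x+e$.
>
> 1. Estimate the coefficients: $\hat w=\mathcal A(y\mid A,s)$.
> 2. Return $\hat x=\Phi^\dagger\hat w$.

For a power of two $t\le N$, partition the grid into dyadic cubes of side $t$, called *$t$-blocks*. For a $t$-block $Q$, let $\chi_Q=t^{-L/2}\mathbf 1_Q$. Let $E_t$ be the orthogonal projection onto the span of these vectors.

### 2.1. Guarantees for Exactly Sparse Gradients

The Haar basis compares a block with its siblings and moves up one scale. We compare blocks along an expander graph, which lets us move up many scales at once without losing conditioning.

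For every even $b\ge4$ there is a symmetric stochastic $b\times b$ matrix $P$ with $O(1)$ non-zeros per row, whose eigenvalues on mean-zero vectors lie in $[0,0.19]$. A fixed power of the lazy random walk on a bounded-degree regular expander [11] has these properties. Let $G_b$ have a row $v\mapsto\sqrt{P_{ij}}(v_i-v_j)$ for each $i<j$ with $P_{ij}\ne0$. Then $G_b^TG_b=I-P$, and each column of $G_b$ has $O(1)$ non-zeros, all of modulus at most 1.

For powers of two $t<T\le N$, define the *layer* $W_{t,T}$ as follows. In each $T$-block, apply $G_b$, with $b=(T/t)^L$, to the coefficients $\langle x,\chi_Q\rangle$ of its $t$-blocks. The layer has $O(d/t^L)$ rows, and
$$0.9\,\|(E_t-E_T)x\|_2\le\|W_{t,T}x\|_2\le\|(E_t-E_T)x\|_2.\tag{4}$$
Thus, for any scales $1=t_0<\dots<t_J=N$, the layers $W_{t_j,t_{j+1}}$ together with the row $d^{-1/2}\mathbf 1^T$ form a $10/9$-frame. We call it the *plain frame* of these scales.

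Call a step $(t,T)$ *short* if $T\le2t^{1+1/(2L)}$, and *late* if $t\ge4\mu$. Unless it is stopped at $N$, the longest short step from $t$ has $T\ge2t$ and $T>t^{1+1/(2L)}$. Hence one can go from 1 to $N$ in $O(\log\log\mu)$ short steps followed by at most one late step.

To count coefficients, we split a signal according to the connected pieces of its jump set. The argument is the familiar one for connectivity of boundaries; compare [12].

**Lemma 2.2 (Splitting the jump set).** Every $x\in\Sigma_k$ is a constant plus a sum of signals $x_\gamma$, with $p_\gamma=\|\Omega x_\gamma\|_0\ge1$ and $\sum_\gamma p_\gamma\le k$, such that

1. $x_\gamma$ is supported in a box with at most $2p_\gamma$ pixels on each side;
2. for every $T$, it is non-constant on $O(1+p_\gamma/T)$ of the $T$-blocks.

*Proof:* Call two edges adjacent if they lie on a common unit square, and split the support of $\Omega x$ into connected components $\gamma$. Each unit square contains edges of at most one component. The restriction of $\Omega x$ to $\gamma$ therefore has zero circulation around every unit square, so it equals $\Omega x_\gamma$ for some $x_\gamma$. The difference $x-\sum_\gamma x_\gamma$ is constant.

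Write $p=p_\gamma$. The at most $2p$ endpoints of $\gamma$ are connected by steps of $\ell_\infty$-length one. A tour of a spanning tree visits them in at most $4p$ steps, and any $T$ consecutive steps meet at most $2^L$ of the $T$-blocks. This proves the second claim.

The bounding box of these endpoints has at most $2p$ pixels per side. If $2p\ge N$, the first claim is trivial. Otherwise the complement of the box is a union of full coordinate slices, including one in every direction. Slices in different directions intersect, so the complement is connected. Thus $x_\gamma$ is constant there, and we subtract that constant. $\square$

**Theorem 2.3 (Sparse frames for finite differences).** For every $\kappa\ge2$ there is a $\kappa$-frame $\Phi$ with $O(d)$ rows such that
$$\|\Phi x\|_0\lesssim k\Big(1+\frac{\log\log\mu}{\kappa^2}\Big)\qquad\text{for all }x\in\Sigma_k.$$

*Proof:* In a plain frame, a single pixel contributes to every layer. To save a factor $\kappa^2$, we let most layers read only a fraction of the pixels.

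*The construction.* Let $u$ be a power of two with $u^3\le N$. Choose scales
$$u=t_0<\dots<t_a=u^3<\dots<t_J=N,\qquad a=O(1),\quad J\lesssim\log\log\mu,$$
where $a=0$ and $a=J$ are allowed. Every step is short, except that the last may be late.

Give the pixel $(i_1,\dots,i_L)$ the color $\lfloor i_1/u\rfloor\bmod u^2$. Colors are constant on $u$-blocks, and each color occupies a fraction $u^{-2}$ of every $u^3$-block. Let $X_c$ multiply the pixels of color $c$ by $u$ and set the others to zero. Put $c(j)=j\bmod u^2$. The matrix $\Phi$ stacks
$$\Omega,\qquad W_{t_j,t_{j+1}}\ \ (j<a),\qquad W_{t_j,t_{j+1}}X_{c(j)}\ \ (a\le j<J),\qquad d^{-1/2}\mathbf 1^T.$$
It has $O(d)$ rows.

*The frame bounds.* Write $\Delta_j=E_{t_j}-E_{t_{j+1}}$. The vectors $X_c\chi_Q$, over all colors $c$ and all $u^3$-blocks $Q$, are orthonormal. Hence, for every $z$,
$$\sum_{j\ge a}\|\Delta_jX_{c(j)}z\|_2^2\le\sum_c\|E_{u^3}X_cz\|_2^2\le\|z\|_2^2.\tag{5}$$
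Together with (4) and $\|\Omega\|^2\le4L$, this gives $\|\Phi\|^2\le4L+2$.

For the lower bound, let $f=\|\Phi x\|_2$ and split $x$ into
$$x_1=x-E_ux,\qquad x_2=(E_u-E_{u^3})x,\qquad x_3=E_{u^3}x.$$
For $u\ge2$, the Laplacian of a $u$-block has spectral gap $4\sin^2(\pi/2u)\ge4/u^2$. So $\|x_1\|_2\le uf/2$, which is also true for $u=1$. By (4), $\|x_2\|_2\le f/0.9$.

The coloring gives $E_{u^3}X_cx_1=0$ and $E_{u^3}X_cx_3=x_3/u$. Consequently,
$$\Delta_jx=u\,\Delta_jX_{c(j)}(x-x_2)\qquad(j\ge a).$$
Applying (4) to the terms with $x$ and (5) to those with $x_2$, we get
$$\|x_3-E_Nx\|_2\le u\big(f/0.9+\|x_2\|_2\big).$$
Since $\|E_Nx\|_2\le f$, these estimates add up to $\|x\|_2\le5uf$. After scaling, $\Phi$ is a $C_0u$-frame, where $C_0=5\sqrt{4L+2}$.

*The sparsity.* All rows but the last annihilate constants. Take a signal $x_\gamma$ from Lemma 2.2, write $p=p_\gamma$, and consider a layer $(t,T)$, colored or not. Only $O((1+p/t)^L)$ of its input coefficients are non-zero. Also, its rows vanish in every $T$-block on which $x_\gamma$ is constant, because the input coefficients there are equal. The number of non-zero outputs is therefore at most a constant times
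$$\min\Big\{\Big(1+\frac pt\Big)^L,\ \Big(1+\frac pT\Big)\frac{T^L}{t^L}\Big\}\lesssim1+\frac{pT^{L-1}}{t^L}.\tag{6}$$
Here we used the first expression for $p\le T$ and the second for $p>T$. For a short step, (6) is $O(1+p/\sqrt t)$.

The block $\Omega$ and the short uncolored layers thus contribute $O(p)$ non-zeros. The support of $x_\gamma$ meets at most $2p$ colors, so at most $2p(1+J/u^2)$ colored layers are non-zero on it. Since $\sum_jt_j^{-1/2}=O(1)$, the short colored layers contribute $O(p(1+J/u^2))$.

A late layer contributes $O(k)$ for the whole signal. Indeed, if $t\ge4k$, each $x_\gamma$ contributes $O(1)$ by the first expression in (6). If $t\ge4d/k$, the layer has only $O(k)$ rows. Summing over $\gamma$ gives
$$\|\Phi x\|_0\lesssim k(1+J/u^2).$$

*The choice of $u$.* If $2\le\kappa<C_0$, take $u=1$ and omit $\Omega$, which leaves a plain frame. Otherwise take the largest power of two with $u\le\kappa/C_0$ and $u^3\le N$. Then either $u\gtrsim\kappa$, or $u^2\gtrsim N^{2/3}\gtrsim\log\log\mu$. The theorem follows in both cases. $\square$

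**Corollary 2.4 (Stable recovery without an analysis program).** Use a Gaussian matrix $A$ and a program satisfying (2). With high probability, for all $x\in\Sigma_k$, Algorithm 1 with a suitable frame achieves either of the following:

1. $\|\hat x-x\|_2\lesssim\sqrt{\log\log\mu}\,\|e\|_2$ from $O(k\log(d/k))$ measurements;
2. $\|\hat x-x\|_2\lesssim\|e\|_2$ from $O(k\log(d/k)\log\log\mu)$ measurements.

*Proof:* We have $\|\hat x-x\|_2\le\kappa\|\hat w-\Phi x\|_2$. Apply Theorem 2.3 with $\kappa=2\sqrt{\log\log\mu}$ or $\kappa=2$. $\square$

**Remark 2.5.** It is observed in [1] that adding rows to $\Omega$ and applying a pseudo-inverse does not give stable recovery. This is true for few rows: with $r\ge1$ added rows, the least singular value is $O((r/d)^{1/L})$ by interlacing. Our frame adds $O(d)$ rows. This is affordable because few of them are active on any one signal.

### 2.2. Limits for a General Transform

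We now show that the trade-off in Theorem 2.3 is optimal. Denote the rows of $\Phi$ by $\varphi_j$, and put
$$n_j=\|\varphi_j\|_0,\qquad\lambda=s/k,\qquad q=\lfloor k/(2L)\rfloor\ge k/(4L),\qquad R_t=\{j:E_t\varphi_j\ne0\}.$$
The sets $R_t$ decrease as $t$ grows. Every signal supported on $q$ pixels belongs to $\Sigma_k$.

**Lemma 2.6 (Counting rows).** Suppose that $\Phi$ has rank at least $d/2$ and maps $\Sigma_k$ to $s$-sparse vectors. Then $\lambda\ge1/(4L)$, and there is a set $H$ of rows with
$$|H|\le2s,\qquad\sum_{j\notin H}n_j\le8L\lambda d.\tag{7}$$
Moreover, $|R_T|\le s+8L\lambda d/T$ whenever $T^L\le q$.

*Proof:* If a subspace $V$ is contained in $\Sigma_k$, at most $s$ rows are non-zero on $V$, because all of them are non-zero at a generic point of $V$. Applying this to $q$ pixels whose columns are linearly independent gives $s\ge q$.

Next choose $q$ pixels independently and uniformly. The support of row $j$ meets them with probability at least $\frac12\min\{1,qn_j/d\}$. Hence $\sum_j\min\{1,qn_j/d\}\le2s$. This gives (7) with $H=\{j:n_j>d/q\}$.

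Finally, a $T$-block has at most $2LT^{L-1}$ boundary edges. Any $\lfloor q/T^{L-1}\rfloor$ block indicators therefore span a subspace of $\Sigma_k$. At most $1+2d/(qT)$ such groups cover all $T$-blocks, and each accounts for at most $s$ rows. $\square$

The next proof finds about $\log\log\mu$ scales, each of which needs its own rows, with total support at least $d/(4\kappa^2)$. It uses a trace estimate, in the spirit of spectral lower bounds for range searching [13]. We relax (R3) so as to cover the signal-domain measurements of [1] later.

**Theorem 2.7 (Lower bound for all reductions).** Let $\kappa\ge1$. Suppose that $\Phi,\Psi$ satisfy (R1), (R2) and
$$r:=\operatorname{rank}(I-\Psi\Phi)\le\tfrac12\sqrt{kd}.$$
Then
$$s\gtrsim k\Big(1+\frac{\log\log\mu}{\kappa^2}\Big).$$

*Proof:* Since $r\le d/2$, Lemma 2.6 applies and gives $s\gtrsim k$. Let $Z$ be the least power of two with $Z\ge240L\lambda\kappa^2$. We claim that if $t$ is a power of two, $T=Zt^L$ and $T^L\le\mu/(4L)$, then
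$$\sum_{j\in R_t\setminus(R_T\cup H)}n_j\ge\frac d{4\kappa^2}.\tag{8}$$

Put $R=R_T\cup H$, and let $b=d/t^L$ be the number of $t$-blocks. The assumption gives $T^L\le q$ and $k\le\sqrt{kd}\le d/T$. By Lemma 2.6,
$$r+|R|\le\Big(\frac12+3\lambda+8L\lambda\Big)\frac dT\le\frac{12L\lambda d}T\le\frac b{20\kappa^2}.\tag{9}$$
For each $t$-block $Q$, write $\Phi\chi_Q=v_Q+w_Q$, with $v_Q$ supported on $R$ and $w_Q$ on $R_t\setminus R$. By (R1), both are $s$-sparse and have norm at most 1. Now
$$b=\sum_Q\langle\chi_Q,(I-\Psi\Phi)\chi_Q\rangle+\sum_Q\langle\chi_Q,\Psi v_Q\rangle+\sum_Q\langle\chi_Q,\Psi w_Q\rangle.$$

The vectors $(I-\Psi\Phi)\chi_Q$ have norm at most $2\kappa$ and lie in one subspace of dimension $r$. The projections of the $\chi_Q$ onto that subspace have squared norms summing to at most $r$. So the first sum is at most $2\kappa\sqrt{rb}$.

The columns $\psi_j$ of $\Psi$ have norm at most $\kappa$. By Cauchy–Schwarz and Bessel's inequality, the second sum is at most
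$$\Big(\sum_{j\in R}\sum_Q\langle\chi_Q,\psi_j\rangle^2\Big)^{1/2}\sqrt b\le\kappa\sqrt{|R|b}.$$
By (9), these two bounds add up to at most $\kappa\sqrt{5(r+|R|)b}\le b/2$. The third sum is thus at least $b/2$. Then (R2) gives $\sum_Q\|w_Q\|_2\ge b/(2\kappa)$, and hence
$$\sum_Q\|w_Q\|_2^2\ge\frac b{4\kappa^2}.$$

Every signal supported on $Q$ lies in $\Sigma_k$. By (R1), the restriction of $\varphi_j$ to $Q$ has norm at most 1. Therefore
$$\sum_Q\langle\varphi_j,\chi_Q\rangle^2\le\sum_Q\frac{|Q\cap\operatorname{supp}\varphi_j|}{t^L}=\frac{n_j}{t^L}.\tag{10}$$
Summing (10) over $j\in R_t\setminus R$ proves (8).

Set $t_0=1$ and $t_{i+1}=Zt_i^L$, so that $t_i\le Z^{L^i}$. Let $J$ be the number of $i\ge1$ with $t_i^L\le\mu/(4L)$. The sets $R_{t_i}\setminus R_{t_{i+1}}$, $0\le i<J$, are disjoint. Comparing (7) and (8) gives $J\le32L\lambda\kappa^2\le Z$. It follows that
$$\mu<4L\,t_{J+1}^L\le4L\,Z^{L^{Z+2}}.$$
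Thus $\log\log\mu\lesssim Z\lesssim\lambda\kappa^2$. $\square$

For tight frames the answer is different. The next result is related to [9], and its proof uses the random selection argument behind Hansel's lemma [14].

**Theorem 2.8 (The Haar order is optimal for tight frames).** The least $s$ for which a tight frame maps $\Sigma_k$ to $s$-sparse vectors satisfies $s\asymp k\log(d/k)$.

*Proof:* A signal in $\Sigma_k$ is non-constant on at most $\min\{k,d/T^L\}$ of the $T$-blocks. Each carries $2^L-1$ Haar wavelets. Summing over $T$ gives the known upper bound.

For the lower bound, normalize so that $\Phi^T\Phi=I$. Let $H'=H\cup\operatorname{supp}(\Phi\mathbf 1)$, which has at most $3s$ elements. Split column $i$ of $\Phi$ into its part $a_i$ on $H'$ and its remaining part $b_i$. Note that $\langle a_i,\Phi\mathbf 1\rangle=1$.

Give independent random signs to the rows outside $H'$. Select $i$ if every non-zero entry of $b_i$ has the sign of its row. Distinct selected indices satisfy $\langle b_i,b_{i'}\rangle\ge0$, and so $\langle a_i,a_{i'}\rangle\le0$.

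The selected $a_i$ are linearly independent. Indeed, a relation $\sum c_ia_i=0$ gives a vector
$$z=\sum_{c_i>0}c_ia_i=\sum_{c_i<0}|c_i|a_i$$
with $\|z\|_2^2\le0$. Pairing $z=0$ with $\Phi\mathbf 1$ forces all $c_i$ to vanish.

At most $3s$ indices are therefore selected. By Jensen's inequality and (7),
$$3s\ge\sum_i2^{-\|b_i\|_0}\ge d\,2^{-8L\lambda}.$$
Hence $d/k\le3\lambda2^{8L\lambda}$. Since $\lambda\ge1/(4L)$, this gives $\lambda\gtrsim\log(d/k)$. $\square$

**Remark 2.9.** A higher power of the random walk replaces $0.9$ in (4) by any number below 1. So for every fixed $\kappa>1$ the optimal order is $k\log\log\mu$, with constants that also depend on $\kappa$. It is exact tightness that forces the Haar order.

### 2.3. Guarantees for Approximately Sparse Gradients

To obtain a tail term as in (3), we ask for
$$\sigma_s(\Phi x)\le D\,\sigma_k(\Omega x)\qquad\text{for all }x\in\mathbb R^d.\tag{11}$$
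We use the edge-isoperimetric inequality of Bollobás and Leader [15] in the following form. If $S$ contains at most half the pixels of a block, and $\partial S$ is the set of edges of the block with exactly one endpoint in $S$, then
$$|\partial S|\ge|S|^{1-1/L}.\tag{12}$$

**Lemma 2.10 (The tail of a layer).** There is a constant $C$ such that, for every short or late step $(t,T)$ and every $x$,
$$\sigma_{Ck}(W_{t,T}x)\le C\,Tt^{-L/2}\,\sigma_k(\Omega x).$$

*Proof:* If $t\ge4d/k$, the layer has $O(k)$ rows and there is nothing to prove. Otherwise mark the $k$ edges on which $|\Omega x|$ is largest. Call a $t$-block *clean* if it contains no marked edge. Call a $T$-block *crowded* if it contains more than $t^{L-1}/4$ marked edges.

Discard the rows that involve an unclean block, and all rows in crowded blocks. There are $O(k)$ rows of the first kind. For a short step there are $O(kT^L/t^{2L-1})=O(k)$ of the second kind, and for $t\ge4k$ there are none.

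Fix a $T$-block that is not crowded, and let $W'$ consist of its remaining rows. Let $S$ contain at most half its pixels, and let $p(S)$ count the unmarked edges of $\partial S$. We claim that
$$\sum_{Q\text{ clean}}|S\cap Q|\le2T\,p(S).$$
If $|S|\le t^L/2$, applying (12) inside each clean $Q$ bounds the sum by $t\,p(S)$. Otherwise (12) gives $|\partial S|\ge t^{L-1}/2$, so at least half of $\partial S$ is unmarked. Then $|S|\le T|\partial S|\le2T\,p(S)$.

It follows that $\|W'\mathbf 1_S\|_1\lesssim Tt^{-L/2}p(S)$. Since $W'$ annihilates constants, taking complements extends this to every subset $S$ of the block.

On the block, $x$ is a constant plus $\int_{\min x}^{\max x}\mathbf 1_{\{x>\tau\}}\,d\tau$. Moreover, $\int p(\{x>\tau\})\,d\tau$ is the $\ell_1$ norm of its unmarked differences. Integrating and summing over the $T$-blocks completes the proof. $\square$

The factor $Tt^{-L/2}$ decays along short steps when $L\ge3$, but not when $L=2$. The next theorem shows that this distinction is unavoidable.

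**Theorem 2.11 (Optimal sparsity with a tail factor).** There is a constant $C_1$ with the following property. Let $D\ge C_1\log^{4/3}(d/k)$ if $L=2$, and $D\ge C_1$ if $L\ge3$. Put $\rho=\log(d/k)/\log D$. The least $s$ for which a 2-frame satisfies (11) obeys
$$s\asymp\begin{cases}k(\log\log\mu+\rho),&L=2,\\ k(\log\log\mu+\log\rho),&L\ge3.\end{cases}$$
The upper bounds are attained with $O(d)$ rows.

*Proof: Upper bounds.* Put $\beta=D^{1/4}$, which we may assume is at least 4. Let $\theta=1$ if $L=2$, and $\theta=7/6$ if $L\ge3$. Starting from $t=1$, repeatedly take the longest short or late step with $T\le\min\{N,\beta t^\theta\}$. Once $t^L\ge d/k$, jump to $N$ if it has not been reached. That final layer has $O(k)$ rows, all of which we count in $s$. Let $\Phi$ be the plain frame of these scales.

There are $O(\log\log\mu)$ steps limited by shortness, since these have $t<4\mu$. A step limited by $\beta t^\theta$ has $T>\sqrt\beta\,t^\theta$. There are $O(1+\rho)$ such steps when $L=2$, and $O(\log\rho)$ when $L\ge3$.

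Lemma 2.10 now gives (11) with the stated $s$ and with tail factor $C\sum Tt^{-L/2}$, where the sum omits the final jump. This factor is $O(\beta\log(d/k))$ for $L=2$. For $L\ge3$ it is $O(\beta\sum t^{-1/3})=O(\beta)$. Both are at most $D$ when $C_1$ is large.

*Lower bounds.* By (11), $\Phi$ maps $\Sigma_k$ to $s$-sparse vectors. Theorem 2.7 gives $s\gtrsim k\log\log\mu$, and Lemma 2.6 applies.

Fix a scale $t$ with $b=d/t^L\ge64s$, and put $a_j=\|E_t\varphi_j\|_2\le1$. The lower frame bound gives $\sum_ja_j^2\ge b/4$. Let $x=\sum_Q\varepsilon_Q\chi_Q$, with independent random signs on the $t$-blocks. Then $\|\Omega x\|_1\le2Lt^{L/2-1}b$, so
$$\|\Phi x\|_1\le\sqrt{sb}+D\|\Omega x\|_1\le3LDt^{L/2-1}b.$$
Khintchine's inequality states that $\mathbb E|\langle\varphi_j,x\rangle|\ge a_j/\sqrt2$. Hence $\sum_ja_j\le\Gamma b$, where $\Gamma=5LDt^{L/2-1}$. The set $U_t=\{j:a_j\ge1/(8\Gamma)\}$ therefore satisfies
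$$|U_t|\le8\Gamma^2b=\frac{200L^2D^2d}{t^2},\qquad\sum_{j\in U_t}a_j^2\ge\frac b8.\tag{13}$$

Let $Z$ be the least power of two with $Z\ge100LD$. Set $t_0=1$ and $t_{i+1}=Zt_i^{L-1}$. Let $J$ be the number of $i\ge0$ with $b_i:=d/t_i^L\ge64s$. Since $t_{i+1}^2\ge Z^2t_i^L$, for $i<J$ we have
$$\sum_{i<i'<J}|U_{t_{i'}}|\le\frac{300L^2D^2d}{t_{i+1}^2}\le\frac{b_i}{32},\qquad|H|\le\frac{b_i}{32}.$$
Remove $H$ and all later sets $U_{t_{i'}}$ from $U_{t_i}$. By (13), the remaining rows have $\sum a_j^2\ge b_i/16$ at scale $t_i$. Inequality (10) holds at every scale here, because $\|\varphi_j\|_2\le1$. Thus these rows have $\sum n_j\ge d/16$.

The $J$ remaining sets are disjoint, so (7) gives $J\le128L\lambda$. By the definition of $J$,
$$d/k<64\lambda\,t_J^L.$$
For $L=2$ we have $t_J=Z^J$, which gives $\rho\lesssim\lambda$. For $L\ge3$ we have $t_J\le Z^{L^J}$, which gives $\log\rho\lesssim\lambda$. Both deductions use $\lambda\ge1/(4L)$ to absorb constants. $\square$

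**Corollary 2.12 (Recovery with a tail term).** Use a Gaussian matrix $A$ and a program satisfying (2). With high probability, Algorithm 1 with a suitable frame has the following guarantees for all $x$.

1. For $L\ge3$, $O(k\log(d/k)\log\log(d/k))$ measurements give
$$\|\hat x-x\|_2\lesssim\|e\|_2+\sigma_k(\Omega x)/\sqrt k.$$
2. For $L=2$, $O(k\log^2(d/k)/\log\log(d/k))$ measurements give
$$\|\hat x-x\|_2\lesssim\|e\|_2+\log(d/k)\,\sigma_k(\Omega x)/\sqrt k.$$

*Proof:* Take the smallest $D$ allowed in Theorem 2.11. By (2) and (11), the error is $O(\|e\|_2+D\sigma_k(\Omega x)/\sqrt s)$. Substitute the value of $s$. $\square$

## 3. Epilogue – What Does It Cost to Avoid Analysis Algorithms?

We return to the question raised in [1]. A *black-box scheme* measures
$$y_1=A\Phi x+e,\qquad y_2=Bx,$$
and returns
$$\hat x=\Psi\mathcal A(y_1)+F_1y_1+F_2y_2$$
for fixed matrices $\Psi,F_1,F_2$. The matrix $B$ is arbitrary, and we even let its measurements be noiseless. We require the following for some $s$:

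- $A$ has $\delta_{2s}\le1/2$, and $\mathcal A(Av)=v$ for all $s$-sparse $v$;
- $\Phi x$ is $s$-sparse and $\|A\Phi x\|_2\le\|x\|_2$ for all $x\in\Sigma_k$.

The last inequality fixes the scale of the noise. The scheme has *noise amplification* $K$ if $\|\hat x-x\|_2\le K\|e\|_2$ for all $x\in\Sigma_k$ and all $e$.

**Theorem 3.1 (The number of measurements of a black-box scheme).** There is a constant $K_0$ such that, for $K\ge K_0$, the least total number of rows of $A$ and $B$ in a black-box scheme with noise amplification $K$ is
$$m\asymp k\log(d/k)\Big(1+\frac{\log\log\mu}{K^2}\Big).$$

*Proof:* For the upper bound, omit $B$ and use Algorithm 1. Take a Gaussian $A$ and the frame of Theorem 2.3 with $\kappa$ a small constant multiple of $K$, scaled by a constant to meet the normalization. For $\mathcal A$, take orthogonal matching pursuit with $O(s)$ steps. Under an RIP of order $O(s)$, it recovers $s$-sparse vectors with error $O(\|e\|_2)$ without knowing the noise level [16].

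For the lower bound, we may assume that $B$ has at most $\frac12\sqrt{kd}$ rows, because $\sqrt{kd}\gtrsim k\log(d/k)\log\log(d/k)$. We may also assume that $s$ is at most the number $n$ of rows of $\Phi$.

Put $\Psi'=\Psi+F_1A$. Taking $e=0$ shows that $\Psi'\Phi+F_2B$ is the identity on $\Sigma_k$, and hence on $\mathbb R^d$. Therefore
$$\operatorname{rank}(I-\Psi'\Phi)\le\tfrac12\sqrt{kd},\qquad n\ge d/2.$$
Taking $x=0$ and $e=Av$ gives $\|\Psi'v\|_2\le\sqrt{3/2}\,K\|v\|_2$ for $s$-sparse $v$. The RIP also gives $\|\Phi x\|_2\le\sqrt2\|x\|_2$ on $\Sigma_k$.

Theorem 2.7 thus applies to $(\Phi/\sqrt2,\sqrt2\Psi')$ with $\kappa=\sqrt3K$. It yields $s\ge s_0$, where $s_0\asymp k(1+K^{-2}\log\log\mu)$.

A matrix with $n$ columns and $\delta_{2s}\le1/2$ has at least $cs(1+\ln(n/s))$ rows [3, Chapter 10]. This expression increases with $s$ for $s\le n$. Since $n\ge d/2$ and $s_0\lesssim k\log\log(d/k)$, it is $\gtrsim s_0\log(d/k)$. $\square$

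The analysis algorithm of [10] attains constant noise amplification with $O(k\log(d/k))$ measurements. For exactly sparse gradients, a black-box scheme cannot match both figures as $\mu$ grows. Keeping the number of measurements costs a factor of order $\sqrt{\log\log\mu}$ in the error. Keeping the error costs a factor of order $\log\log\mu$ in measurements.

## 4. Discussion and Conclusion

We have determined, up to constants, the loss in sparsity incurred when the finite difference operator in dimension $L\ge2$ is replaced by a tight frame, or by a frame with condition number at most $\kappa$ for $\kappa\ge2$. For exactly sparse gradients the loss at $\kappa=2$ is doubly logarithmic. It can be traded against conditioning at the rate $\kappa^{-2}$, and no faster. Preserving the $\ell_1$ tail keeps the loss doubly logarithmic, now in $d/k$, when $L\ge3$. For images, a polylogarithmic tail factor forces a nearly logarithmic loss.

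These results are asymptotic, and we have not optimized the constants or tested the frames numerically. Theorem 3.1 covers one synthesis call with linear processing around it. It does not cover iterated calls, or a nonlinear second stage such as the one in [1]. It also remains to determine how the sparsity passes from $k\log\log\mu$ to $k\log(d/k)$ as $\kappa$ decreases to 1.

## References

[1] R. Giryes, Sampling in the analysis transform domain, arXiv:1410.6558.

[2] E. Candès, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006).

[3] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[4] S. Nam, M. Davies, M. Elad, R. Gribonval, The cosparse analysis model and algorithms, Appl. Comput. Harmon. Anal. 34 (2013).

[5] D. Needell, R. Ward, Stable image reconstruction using total variation minimization, SIAM J. Imaging Sci. 6 (2013).

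[6] D. Needell, R. Ward, Near-optimal compressed sensing guarantees for total variation minimization, IEEE Trans. Image Process. 22 (2013).

[7] J. Sharpnack, A. Krishnamurthy, A. Singh, Detecting activations over graphs using spanning tree wavelet bases, AISTATS, 2013.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, arXiv:2106.09207.

[9] G.-S. Cheon, B. Shader, Sparse orthogonal matrices and the Haar wavelet, Discrete Appl. Math. 101 (2000).

[10] S. Xu, Z. Fan, Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements, arXiv:1905.06097.

[11] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006).

[12] Á. Timár, Boundary-connectivity via graph theory, Proc. Amer. Math. Soc. 141 (2013).

[13] B. Chazelle, A spectral approach to lower bounds with applications to geometric searching, SIAM J. Comput. 27 (1998).

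[14] G. Hansel, Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables, C. R. Acad. Sci. Paris 258 (1964).

[15] B. Bollobás, I. Leader, Edge-isoperimetric inequalities in the grid, Combinatorica 11 (1991).

[16] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011).
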